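# A Riccati-Free Proof of the Information Rate Formula for Continuous-Time Linear Control and Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan, Li and Hovakimyan identified the total information rate of a stabilized linear loop, and of a linear filtering channel under vanishing process noise, with the instability rate of the plant. Their derivation uses Duncan's theorem, the Kalman–Bucy filter and a singularly perturbed Riccati equation. We prove the formula with none of these, from two applications of the maximum entropy inequality and the divergence between two shifted Brownian motions. The coefficients are assumed bounded, the state matrix constant or exponentially dichotomous, and the system mean-square stable (control) or detectable (filtering). The initial state has finite variance, and its antistable part has finite differential entropy; without some condition of this kind the formula is false. The proof also shows that the Riccati correction in the time-varying formula is zero, and it extends to stabilizing Lipschitz state feedback.

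## 1. Introduction

An unstable plant imposes costs that no controller or filter can avoid. The classical example is the sensitivity integral of Bode (1945), which Freudenberg and Looze (1985) expressed through the sum of the unstable poles. For time-varying systems, Iglesias (2002) replaced this sum by the averaged trace of the antistable part $A_u$ of the state matrix.

The same quantity measures information. A short entropy argument shows that a stabilizing loop carries information about the initial state *at least* at this rate (Nair and Evans, 2004; Martins and Dahleh, 2008; Li and Hovakimyan, 2013). Li et al. (2026) give a recent version for general sensors. The proofs of *equality* known to us evaluate the information through Gaussian or optimal-filter computations. In discrete time, Elia (2004) connects the rate with Bode's integral, Liu and Elia (2005, 2009) use covariance determinants and the steady-state Kalman filter, and Wan et al. (2023) use the Kalman filter as well.

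For continuous time, Wan, Li and Hovakimyan (2022), cited below as WLH, obtained

$$\bar I(e;x_0)=\sum_i\lambda_i^+(A)\tag{1}$$

for linear time-invariant (LTI) systems, and

$$\bar I(e;x_0)=\lim_{t\to\infty}\frac1t\int_0^t\operatorname{tr}A_u\,d\tau-\lim_{t\to\infty}\frac1{2t}\int_0^t\operatorname{tr}[\dot P_uP_u^{-1}]\,d\tau\tag{2}$$

for linear time-varying (LTV) systems. Here $e$ is the error signal, $x_0$ is the initial state, and $P_u$ is the estimation error covariance of the antistable modes. We take these equalities, with their spectral bounds and filtering counterparts (Propositions 3.6, 3.11, 4.5 and 4.8 of WLH), as the main theorem of that paper. Its general Theorems 3.1, 3.4, 4.1 and 4.3 are direct applications of the mutual information–estimation error (I-MMSE) identity of Duncan (1970) and Kadota, Zakai and Ziv (1971); see Appendix C.

WLH convert information into estimation error, express the error by a Riccati equation, reduce that equation to its antistable block by a perturbation expansion, and take traces. Since the gain appears in neither (1) nor the first term of (2), one may ask whether the optimal filter is needed at all. It is not, and the contributions of this paper are as follows.

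**(C1)** We prove the matching upper bound directly (Lemma 3.2). The observer is given one noisy copy of $x_0$, just accurate enough to reproduce the free trajectory on $[0,t]$ with bounded total squared error. The copy carries about $\int_0^t\operatorname{tr}A_u\,d\tau$ nats, and the channel can then add only a bounded amount. With the classical lower bound, this proves (1) and (2) (Theorem 3.3) and their filtering versions, including the limit of vanishing process noise (Theorem 4.1).

**(C2)** The same proof covers non-Gaussian initial states, gives finite-horizon error bounds, and shows that the last term of (2) vanishes. Combined with the I-MMSE identity, it gives equality for Lipschitz state feedback (Proposition 3.5), for which WLH give the instability rate only as a lower bound.

We assume bounded coefficients and an initial state of finite variance whose antistable part has finite entropy. WLH state that the initial law is unrestricted and state no bound on the gain, but the formula is false in that generality (Appendix A). Our condition on $x_0$ includes the Gaussian laws with $P_u>0$ to which their Kalman–Bucy argument applies.

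The ingredients have precedents. The shape of the noisy copy comes from the covering computation of the entropy of a linear map (Bowen, 1971). Noisy side information is a standard device in converse proofs (e.g., Etkin, Tse and Wang, 2008). Passing between a feedback loop and an open-loop channel is central to Liu and Elia (2009). What we add is their combination into a proof of (1) and (2).

Section 2 sets up the problem. Sections 3 and 4 treat control and filtering, respectively.

*Notations:* Logarithms are natural. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|f\|^2=\int|f(\tau)|^2d\tau$ over the interval under discussion. The path of $y$ on $[a,b]$ is $y_a^b$. Information rates are $\bar I(e;x_0)=\lim_{t\to\infty}I(e_0^t;x_0)/t$, when the limit exists. The eigenvalues of $A$ with positive real part, counted with multiplicity, are $\lambda_i^+(A)$. The letter $c$ denotes constants that may change from line to line but depend neither on time nor on the process noise level.

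## 2. Preliminaries and Problem Formulation

### 2.1 Information Theory

We use the following textbook properties of mutual information $I$, differential entropy $h$ and divergence $D$ (Polyanskiy and Wu, 2025).

**(P1)** Mutual information obeys the chain rule and the data processing inequality. If $h(X)$ is finite, then $I(X;Y)=h(X)-h(X|Y)$. For an invertible matrix $S$, we have $h(SX+g(Y)|Y)=h(X|Y)+\log|\det S|$.

**(P2)** (Maximum entropy) $h(X|Y)\le h(X)\le\frac12\log\det(2\pi\mathrm e\,\mathbb E[XX^\top])$.

**(P3)** For any probability law $\nu_V$ depending measurably on $V$,
$$\mathbb E\,D(\mu_{Y|X,V}\|\nu_V)=I(Y;X|V)+\mathbb E\,D(\mu_{Y|V}\|\nu_V)\ge I(Y;X|V),$$
where $\mu_{Y|\cdot}$ denotes the conditional law of $Y$.

### 2.2 Continuous-Time Gaussian Channel Model

On an interval $[a,b]$, consider the channel without feedback

$$dy_\tau=z_\tau\,d\tau+dv_\tau,\qquad y_a=0,\tag{3}$$

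where the input $z$ is a function of a message $m$, and $v$ is a standard Brownian motion independent of $m$. Let $\mu_f$ be the output law for a deterministic input $f\in\mathcal L^2$. The formula of Cameron and Martin (1944) gives $D(\mu_f\|\mu_g)=\frac12\|f-g\|^2$, just as for two Gaussian vectors with identity covariance.

**Lemma 2.1.** *Let $(m,V)$ be independent of $v$, and let $z'$ be a square-integrable guess of $z$ that depends only on $V$. Then*
$$I(y_a^b;m)\le I(V;m)+\tfrac12\mathbb E\|z-z'\|^2.$$

**Proof.** By (P1), $I(y_a^b;m)\le I(V;m)+I(y_a^b;m|V)$. Given $(m,V)$, the output has law $\mu_z$. Apply (P3) with $\nu_V=\mu_{z'}$. ∎

### 2.3 Continuous-Time Control and Filtering Systems

The control system, with any linear controller dynamics included in the state $x_t\in\mathbb R^n$, is

$$dx_t=A(t)x_t\,dt+B(t)\,de_t,\qquad de_t=u_t\,dt+dw_t,\qquad u_t=K(t)x_t,\tag{4}$$

where $w$ is a standard Brownian motion independent of $x_0$. The filtering system is

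$$dx_t=A(t)x_t\,dt+B(t)\,dw_t,\qquad dy_t=C(t)x_t\,dt+dv_t,\qquad w=\sqrt\varepsilon\,\bar w,\tag{5}$$

where $0\le\varepsilon\le1$, and $x_0$ and the standard Brownian motions $\bar w,v$ are independent. The signals $e$ and $y$ start at zero.

We work in the modal coordinates in which (2) is stated, so that $x=(x_s,x_u)$ and $A=\operatorname{diag}(A_s,A_u)$, with transition matrix $\Phi=\operatorname{diag}(\Phi_s,\Phi_u)$. The following assumptions are imposed.

**(A1)** All coefficient matrices are bounded and piecewise continuous.

**(A2)** One of the following holds.

- (a) (Exponential dichotomy) For some $\alpha>0$ and all $0\le a\le b$, we have $|\Phi_s(b,a)|+|\Phi_u(a,b)|\le c\,\mathrm e^{-\alpha(b-a)}$. In this case put $r(t)=1$.
- (b) $A$ is constant, $A_u$ carries the eigenvalues with positive real part, and $A_s$ carries all others, including those on the imaginary axis. In this case put $r(t)=\log(2+t)$.

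**(A3)** $\mathbb E|x_0|^2<\infty$ and $h(x_u(0))>-\infty$.

**(A4)** (Control) The loop is mean-square stable: $\sup_t\mathbb E|x_t|^2<\infty$.

**(A5)** (Filtering) The system is detectable: $A-LC$ is uniformly exponentially stable for some bounded, piecewise continuous $L(t)$.

By Liouville's formula, the logarithmic volume growth of the antistable modes is

$$\Lambda(a,b):=\int_a^b\operatorname{tr}A_u(\tau)\,d\tau=\log\det\Phi_u(b,a),\qquad\Lambda(t):=\Lambda(0,t).$$

If there are no antistable modes, all entropies and log-determinants that refer to them are zero.

**Remark 2.2.** Modal coordinates are supplied by the Jordan form or, under an exponential dichotomy, by a bounded change of variables with bounded inverse (Coppel, 1978, Chapter 5). Such a change preserves mutual information, stability and detectability. The relative degree and stabilizability conditions of WLH will not be needed.

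## 3. Fundamental Limitations of Control

We first prove two bounds that do not refer to a controller, and then apply them to (4).

### 3.1 General Control Trade-offs

The lower bound is the classical one, which also appears in Appendix C of WLH.

**Lemma 3.1.** *Assume (A3). Let $Y$ be any observation, and let $\zeta=\Phi_u(t,0)x_u(0)+g(Y)$ have finite second moment. Then*
$$I(Y;x_0)\ge\Lambda(t)+h(x_u(0))-\tfrac12\log\det\big(2\pi\mathrm e\,\mathbb E[\zeta\zeta^\top]\big).$$

**Proof.** By (P1), $I(Y;x_0)\ge h(x_u(0))-h(x_u(0)|Y)=h(x_u(0))+\Lambda(t)-h(\zeta|Y)$. Apply (P2) to $\zeta$. ∎

The upper bound replaces all of the filtering theory. The term $\eta$ below is zero until process noise enters in Section 4.

**Lemma 3.2.** *Assume (A2). Let the input of the channel (3) be $z_\tau=G(\tau)\Phi(\tau,a)\xi+\eta_\tau$, where $G$ is deterministic and bounded, $\xi$ and $\eta$ are functions of $m$, and $\mathbb E|\xi|^2\le M$. Then*
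$$I(y_a^b;m)\le\Lambda(a,b)+c\,r(b-a)+\tfrac12\mathbb E\|\eta\|^2,$$
*where $c$ depends only on $A$, $\sup|G|$ and $M$.*

**Proof.** In case (A2a), let $S=\operatorname{diag}(\mathrm{Id},\Phi_u(a,b))$. Then
$$\Phi(\tau,a)S=\operatorname{diag}\big(\Phi_s(\tau,a),\Phi_u(\tau,b)\big),\qquad a\le\tau\le b.$$
The first block decays exponentially away from $a$, and the second away from $b$. Hence

$$|S|\le c,\qquad\|\Phi(\cdot,a)S\|^2\le c,\qquad-\log\det S\le\Lambda(a,b)+c\,r(b-a).\tag{6}$$

In case (A2b), both blocks are bounded by $c(1+b-a)^n$, so (6) holds after $S$ is divided by $(1+b-a)^{n+1}$.

Let $N$ be a standard Gaussian vector independent of $(m,v)$, and put
$$V=\xi+SN,\qquad z'_\tau=G(\tau)\Phi(\tau,a)V.$$
Since $\mathbb E|V|^2\le M+|S|^2$, (P2) gives $h(V)\le c$. Therefore

$$I(V;m)=h(V)-h(N)-\log\det S\le\Lambda(a,b)+c\,r(b-a).\tag{7}$$

Moreover, $z-z'=\eta-G\Phi(\cdot,a)SN$, where $N$ is centered and independent of $\eta$. By (6), $\mathbb E\|z-z'\|^2\le\mathbb E\|\eta\|^2+c$. Lemma 2.1 completes the proof. ∎

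### 3.2 Control Trade-offs in LTI and LTV Systems

Let $P_u(t)$ be the covariance of $x_u(t)-\mathbb E[x_u(t)|e_0^t]$. Under (A2a), let $[\underline\lambda_i,\overline\lambda_i]$ be the intervals of the dichotomy spectrum of $A_u$, with dimensions $n_i$ (see Appendix B).

**Theorem 3.3.** *For the control system (4) under (A1)–(A4), and all $t\ge0$,*

$$\big|I(e_0^t;x_0)-\Lambda(t)\big|\le c\,r(t),\qquad\big|\log\det P_u(t)\big|\le c\,r(t).\tag{8}$$

*Consequently:*

*(i) If $A$ is constant, then $\bar I(e;x_0)=\sum_i\lambda_i^+(A)$.*

*(ii) Under (A2a), $\bar I(e;x_0)$ exists if and only if $\Lambda(t)/t$ converges, and then*
$$\sum_in_i\underline\lambda_i\;\le\;\bar I(e;x_0)=\lim_{t\to\infty}\frac1t\int_0^t\operatorname{tr}A_u(\tau)\,d\tau\;\le\;\sum_in_i\overline\lambda_i.$$

**Proof.** Variation of constants gives

$$x_t=\Phi(t,0)x_0+q_t,\qquad q_t=\int_0^t\Phi(t,\tau)B(\tau)\,de_\tau.\tag{9}$$

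As a limit in probability of Riemann sums, $q_t$ is almost surely a function of $e_0^t$.

*Lower bound.* By (9), Lemma 3.1 applies with $Y=e_0^t$ and $\zeta=x_u(t)-\mathbb E[x_u(t)|e_0^t]$. It yields

$$I(e_0^t;x_0)\ge\Lambda(t)-\tfrac12\log\det P_u(t)-c.\tag{10}$$

*Upper bound.* Put $\tilde e_t=e_t-\int_0^tKq\,d\tau$. By (4) and (9),
$$d\tilde e_\tau=K\Phi(\tau,0)x_0\,d\tau+dw_\tau,\qquad dq_\tau=(A+BK)q_\tau\,d\tau+B\,d\tilde e_\tau,\qquad q_0=0.$$
The first equation is a channel without feedback. The second shows that $q$, and hence $e$, is a causal function of $\tilde e$. Data processing and Lemma 3.2, with $m=\xi=x_0$, $G=K$ and $\eta=0$, give

$$I(e_0^t;x_0)\le I(\tilde e_0^t;x_0)\le\Lambda(t)+c\,r(t).\tag{11}$$

By (A4), $\operatorname{tr}P_u(t)\le\mathbb E|x_u(t)|^2\le c$, so $\log\det P_u(t)\le c$. Together with (10) and (11), this proves both parts of (8). Dividing by $t$ gives (i) and the equality in (ii). The two inequalities in (ii) concern $A_u$ alone and are verified in Appendix B. ∎

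**Remark 3.4.** Theorem 3.3 contains (2). By Jacobi's formula, the last integral in (2) equals $\log\det P_u(t)-\log\det P_u(0)$, which is $o(t)$ by (8). Its integrand therefore has time average zero, so its lower limit is at most zero and its upper limit is at least zero. The spectral bounds of WLH subtract half of the upper limit from $\sum n_i\underline\lambda_i$ and half of the lower limit from $\sum n_i\overline\lambda_i$, so they follow from (ii).

### 3.3 Control Trade-offs under Nonlinear Feedback

The proof of (10) does not use the control law. The upper bound also survives for Lipschitz feedback. This extension is the only place outside Appendix C where the I-MMSE identity is used.

**Proposition 3.5.** *Under (A1)–(A4), Theorem 3.3 remains true for $u_t=g(t,x_t)$, where $g$ is measurable, $g(\cdot,0)$ is bounded, and $|g(t,x)-g(t,x')|\le\kappa|x-x'|$ for a constant $\kappa$.*

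**Proof.** Only the upper bound on $I(e_0^t;x_0)$ needs a new argument. Take $V=x_0+SN$ as in Lemma 3.2 on $[0,t]$. The guess $u'_\tau=g(\tau,\Phi(\tau,0)V+q_\tau)$ is a function of $(V,e_0^\tau)$, and $|u_\tau-u'_\tau|\le\kappa|\Phi(\tau,0)SN|$ by (9). Apply (C.2) conditionally on $V$. Since conditional expectation minimizes mean-square error, (6) gives
$$I(e_0^t;x_0|V)\le\tfrac12\mathbb E\|u-u'\|^2\le c.$$
Adding (7) yields $I(e_0^t;x_0)\le\Lambda(t)+c\,r(t)$. ∎

## 4. Fundamental Limitations of Filtering

WLH use $\bar I(y;x_0)$ both for the rate without process noise and for $\lim_{\varepsilon\to0}\bar I(y;x_0,w)$. The two lemmas of Section 3.1 determine both quantities and show that they agree.

**Theorem 4.1.** *For the filtering system (5) under (A1)–(A3) and (A5), and all $t,T>0$,*

$$-c\le I(y_0^t;x_0,w_0^t)-\Lambda(t)\le\lceil t/T\rceil\big(c\,r(T)+\varepsilon c_T\big),\tag{12}$$

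*where $c_T$ depends on $T$ but not on $t$ or $\varepsilon$. For $\varepsilon=0$, all conclusions of Theorem 3.3 hold with $y$ in place of $e$. Moreover,*

$$\lim_{\varepsilon\to0}\,\limsup_{t\to\infty}\frac1t\big|I(y_0^t;x_0,w_0^t)-\Lambda(t)\big|=0.\tag{13}$$

**Proof.** With $L$ from (A5), define the observer $d\hat x=A\hat x\,dt+L(dy-C\hat x\,dt)$, with $\hat x_0=0$. Its error $\tilde x=x-\hat x$ satisfies
$$d\tilde x=(A-LC)\tilde x\,dt+B\,dw-L\,dv.$$
Exponential stability and the Itô isometry give $\mathbb E|\tilde x_t|^2\le c$, uniformly in $t$ and $\varepsilon$.

*Lower bound.* Let $Y=(y_0^t,w_0^t)$. Since $x_0$ and $w$ are independent,
$$I(y_0^t;x_0,w_0^t)\ge I(y_0^t;x_0|w_0^t)=I(Y;x_0).$$
The vector $\zeta=\tilde x_u(t)$ differs from $\Phi_u(t,0)x_u(0)$ by a function of $Y$. Lemma 3.1 gives the left inequality in (12).

*Upper bound.* Put $m=(x_0,w_0^t)$, and split $[0,t]$ into $\lceil t/T\rceil$ intervals $[a,b]$ of length at most $T$. On each, subtract the prediction made at time $a$:
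$$y'_\tau=y_\tau-y_a-\int_a^\tau C(\sigma)\Phi(\sigma,a)\hat x_a\,d\sigma.$$
Then $y'$ is the output of (3) with input $C(\tau)\Phi(\tau,a)\tilde x_a+\eta_\tau$, where
$$\eta_\tau=C(\tau)\int_a^\tau\Phi(\tau,\sigma)B(\sigma)\,dw_\sigma,\qquad\mathbb E\|\eta\|^2\le\varepsilon c_T$$
by (A1). Both $\tilde x_a$ and $\eta$ are functions of $(m,y_0^a)$, which is independent of the increments of $v$ after time $a$. Lemma 3.2, with this pair as the message, gives
$$I(y_a^b;m|y_0^a)=I(y';m|y_0^a)\le I(y';m,y_0^a)\le\Lambda(a,b)+c\,r(T)+\varepsilon c_T.$$
Summing over the intervals by the chain rule proves (12).

For (13), divide (12) by $t$ and let $t\to\infty$, then $\varepsilon\to0$, and then $T\to\infty$.

For $\varepsilon=0$, the choice $T=t$ gives $I(y_0^t;x_0)\le\Lambda(t)+c\,r(t)$. Lemma 3.1 with $\zeta=x_u(t)-\mathbb E[x_u(t)|y_0^t]$ gives (10) for $y$, and $\operatorname{tr}P_u(t)\le\mathbb E|\tilde x_t|^2\le c$. The conclusions of Theorem 3.3 follow as before. ∎

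**Remark 4.2.** Proposition 4.8 of WLH specifies $P_u$ as a positive definite solution of
$$\dot P_u=A_uP_u+P_uA_u^\top-P_uC_u^\top C_uP_u,\qquad C=[C_s\ \ C_u].$$
This is the Kalman–Bucy error covariance for $\varepsilon=0$, $x_s(0)=0$ and $x_u(0)\sim\mathcal N(0,P_u(0))$. That initial law satisfies (A3), so Theorem 4.1 and Remark 3.4 remove the correction term under this reading as well. The filter serves here only to identify the symbol $P_u$.

## Appendix A: The Assumptions in a Scalar System

*Some condition on the initial law is necessary.* In (4), take $A=B=1$, $K=-2$, and $x_0=\pm1$ with equal probability. The loop is mean-square stable, but $I(e_0^t;x_0)\le\log2$. The rate is therefore $0$, whereas (1) predicts $1$.

*Some bound on the gain is necessary.* Take $A=-1$, $B=0$, $K(t)=\mathrm e^{2t}$ and $x_0\sim\mathcal N(0,1)$. Then $de=\mathrm e^tx_0\,dt+dw$, and
$$I(e_0^t;x_0)=\tfrac12\log\Big(1+\int_0^t\mathrm e^{2\tau}d\tau\Big).$$
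The rate is $1$, although there is no antistable mode.

## Appendix B: The Dichotomy Spectrum

The dichotomy spectrum of $A_u$ is the set of $\gamma$ for which $A_u-\gamma\,\mathrm{Id}$ has no exponential dichotomy (Sacker and Sell, 1978). For $\gamma$ outside the spectrum, let $k$ be the rank of the dichotomy. The dimension $n_i$ is the increase of $k$ across $[\underline\lambda_i,\overline\lambda_i]$.

By the definition of a dichotomy, $|\Phi_u(t,0)p|\le c_\gamma\mathrm e^{\gamma t}|p|$ on a subspace of dimension $k$, and $|\Phi_u(t,0)p|\ge c_\gamma^{-1}\mathrm e^{\gamma t}|p|$ on a complement. By the min–max principle, the $k$ smallest singular values of $\Phi_u(t,0)$ are at most $c_\gamma\mathrm e^{\gamma t}$, and the others are at least $c_\gamma^{-1}\mathrm e^{\gamma t}$.

Let $\gamma\uparrow\underline\lambda_i$ and $\gamma\downarrow\overline\lambda_i$. The $i$th group of $n_i$ singular values then has lower and upper growth exponents in $[\underline\lambda_i,\overline\lambda_i]$. Since $\Lambda(t)$ is the sum of the logarithms of all singular values,
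$$\sum_in_i\underline\lambda_i\le\liminf_{t\to\infty}\frac{\Lambda(t)}t\le\limsup_{t\to\infty}\frac{\Lambda(t)}t\le\sum_in_i\overline\lambda_i.$$

## Appendix C: The I-MMSE Identity

This appendix is not used in Theorems 3.3 and 4.1, and we claim no novelty for it. It is based on the entropy–energy relation of Föllmer (1985); see also Lehec (2013).

Let $dy=\phi\,d\tau+dw$ on $[0,t]$, where $w$ is a Brownian motion for some filtration, $\phi$ is progressively measurable, and $\mathbb E\|\phi\|^2<\infty$. Put $\hat\phi_\tau=\mathbb E[\phi_\tau|y_0^\tau]$, and let $\mathbb W$ be Wiener measure. We first show that

$$D(\mu_y\|\mathbb W)=\tfrac12\mathbb E\|\hat\phi\|^2.\tag{C.1}$$

If $\phi$ is an adapted step process, then each successive piece of $y$ is, given the past, a shifted Brownian motion. The chain rule and convexity of divergence, with the Cameron–Martin formula, give $D(\mu_y\|\mathbb W)\le\frac12\mathbb E\|\phi\|^2$. This extends to every $\phi$, because step processes are dense in $\mathcal L^2$ and divergence is weakly lower semicontinuous.

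The process $y-\int\hat\phi\,d\tau$ is a continuous martingale in the filtration of $y$, with the same quadratic covariation as $w$. By Lévy's theorem it is a Brownian motion. Applying the preceding bound in that filtration, with drift $\hat\phi$, gives "$\le$" in (C.1).

Conversely, let $\psi$ be a bounded step process that is a causal function of $y$, and put $Z=\int\psi^\top dy-\frac12\|\psi\|^2$. Then $\int\mathrm e^Zd\mathbb W=1$, so Jensen's inequality gives
$$D(\mu_y\|\mathbb W)\ge\mathbb EZ=\tfrac12\mathbb E\|\hat\phi\|^2-\tfrac12\mathbb E\|\hat\phi-\psi\|^2.$$
Letting $\psi\to\hat\phi$ in $\mathcal L^2$ proves (C.1).

Now let the message $m$ be measurable at time zero, and let $\phi_\tau$ be a function of $(m,y_0^\tau)$. Conditionally on $m$, the drift is a causal function of $y$. Thus (C.1) gives $\mathbb E\,D(\mu_{y|m}\|\mathbb W)=\frac12\mathbb E\|\phi\|^2$, and the identity in (P3) yields

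$$I(y_0^t;m)=\tfrac12\mathbb E\|\phi\|^2-D(\mu_y\|\mathbb W)=\tfrac12\mathbb E\|\phi-\hat\phi\|^2.\tag{C.2}$$

This is the content of Theorems 3.1 and 4.1 of WLH. If $x_0$ is a component of $m$ and $\mathbb E|\phi_\tau|^2\le\rho(\tau)$, then (C.2) and the chain rule give
$$I(y_0^t;x_0)\le I(y_0^t;m)\le\tfrac12\int_0^t\rho\,d\tau-D(\mu_y\|\mathbb W).$$
The first inequality is an equality when $m$ and $y_0^t$ are conditionally independent given $x_0$. After division by $t$, these are the bounds in their Theorems 3.4 and 4.3, where $(2t)^{-1}\int_0^t\rho\,d\tau$ is quoted as the classical capacity of the channel.

## References

Bode, H. W. (1945). *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

Bowen, R. (1971). Entropy for group endomorphisms and homogeneous spaces. *Trans. Amer. Math. Soc.*, 153, 401–414.

Cameron, R. H., and Martin, W. T. (1944). Transformations of Wiener integrals under translations. *Ann. of Math.*, 45, 386–396.

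Coppel, W. A. (1978). *Dichotomies in Stability Theory*. Springer.

Duncan, T. E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.*, 19, 215–220.

Elia, N. (2004). When Bode meets Shannon: Control-oriented feedback communication schemes. *IEEE Trans. Automat. Control*, 49, 1477–1488.

Etkin, R. H., Tse, D. N. C., and Wang, H. (2008). Gaussian interference channel capacity to within one bit. *IEEE Trans. Inform. Theory*, 54, 5534–5562.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 156–163.

Freudenberg, J. S., and Looze, D. P. (1985). Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Trans. Automat. Control*, 30, 555–565.

Iglesias, P. A. (2002). Logarithmic integrals and system dynamics: An analogue of Bode's sensitivity integral for continuous-time, time-varying systems. *Linear Algebra Appl.*, 343–344, 451–471.

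Kadota, T. T., Zakai, M., and Ziv, J. (1971). Mutual information of the white Gaussian channel with and without feedback. *IEEE Trans. Inform. Theory*, 17, 368–371.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 885–899.

Li, D., and Hovakimyan, N. (2013). Bode-like integral for continuous-time closed-loop systems in the presence of limited information. *IEEE Trans. Automat. Control*, 58, 1457–1469.

Li, M., Liu, F., Xiong, Y., Xu, J., Liu, T., Yuan, W., and Jin, S. (2026). How much sensing information is needed to control an unstable linear system? arXiv:2606.31396.

Liu, J., and Elia, N. (2005). Gaussian channels with feedback: Optimality, fundamental limitations, and connections of communication, estimation, and control. arXiv:cs/0512097.

Liu, J., and Elia, N. (2009). Convergence of fundamental limitations in feedback communication, estimation, and feedback control over Gaussian channels. arXiv:0910.0320.

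Martins, N. C., and Dahleh, M. A. (2008). Feedback control in the presence of noisy channels: "Bode-like" fundamental limitations of performance. *IEEE Trans. Automat. Control*, 53, 1604–1615.

Nair, G. N., and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43, 413–436.

Polyanskiy, Y., and Wu, Y. (2025). *Information Theory: From Coding to Learning*. Cambridge University Press.

Sacker, R. J., and Sell, G. R. (1978). A spectral theory for linear differential systems. *J. Differential Equations*, 27, 320–358.

Wan, N., Li, D., and Hovakimyan, N. (2022). An information-theoretic analysis of continuous-time control and filtering limitations by the I-MMSE relationships. arXiv:2201.00995.

Wan, N., Li, D., Hovakimyan, N., and Voulgaris, P. G. (2023). An information-theoretic analysis of discrete-time control and filtering limitations by the I-MMSE relationships. arXiv:2304.09274.
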